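# SHARP STEP SIZE LIMITS FOR THE ASYNCHRONOUS BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether the old cuts stored by the asynchronous bundle method of Cederberg et al. (2025) allow it to take longer steps. In the worst case they do the opposite. With one cut per worker, the error never exceeds its initial value for step sizes up to $2/L$. With two or more cuts, every step size above $1/L$ can amplify the error by an arbitrary factor. If replies may also arrive out of order, the threshold between linear convergence and exponential divergence is $(1+\sqrt{2/\kappa}+O(1/\kappa))/L$, where $\kappa$ is the condition number. The best rate over all step sizes is then exactly $\kappa/(\kappa+1)$, asymptotically four times slower than without memory. Without delays, memory can help: a second cut raises the threshold for regularized quadratic problems from $2/L$ to exactly $3/L$. On general smooth problems, however, arbitrarily large bundles can cycle at $7/L$.

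## 1 INTRODUCTION

Suppose that $n$ workers and a server cooperate to find the solution $x^\star$ of

$$\text{minimize } F(x)\triangleq\sum_{i=1}^n f_i(x)+R(x). \tag{1}$$

Worker $i$ holds the convex $L_i$-smooth loss $f_i:\mathbf R^d\to\mathbf R$, and $R$ is proper, closed and convex. We write $L=\sum_iL_i$.

In the asynchronous bundle method (ABM) of Cederberg et al. (2025), the server models each loss by the maximum of $m$ linearizations, or *cuts*, and takes a proximal step on the sum of the models. The analysis covers the step size $1/L$. For $m=1$ the method reduces to DAve-RPG with one local step (Mishchenko et al., 2020), which tolerates every step size below $2/L$.

There are two reasons to expect that more cuts permit longer steps. First, an exact model would give a proximal point method, which is stable for all step sizes. Second, the experiments of Cederberg et al. replace each $L_i$ by a lower estimate. On two of three datasets the method then stalls with $m=2$ but is fast with $m=5$. This raises the question of *how much step size an additional cut buys*.

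**Contributions.** We show that under asynchrony an additional cut costs half of the step size range. The value $1/L$ is the exact limit for uniform stability of ABM, for every $m\ge2$ (Theorem 4.5). For arbitrary bounded delays, we prove convergence in a new range above $1/L$ and give divergent examples that match it up to $O(1/\kappa)$ (Theorem 4.6). In the same model, we show that the rate of Cederberg et al. is exact and that no step size improves it (Theorem 4.7). Finally, we prove that memory does enlarge the range in a synchronous setting, and we bound that gain (Theorem 4.9).

**Outline.** Earlier work is reviewed in §2. The method and the delay models are defined in §3, the results are stated in §4, and their limits are discussed in §5. All proofs are in the appendix.

## 2 RELATED WORK

**Model-based optimization.** Asi & Duchi (2019) showed that better models make stochastic methods less sensitive to the step size. Nesterov & Florea (2022) introduced gradient methods with memory, which correspond to ABM with one worker. Zhu et al. (2025) and Liu et al. (2026) use similar models in decentralized algorithms. These works give sufficient conditions for convergence. We know of no earlier sharp step size limit for a method of this type with several cuts.

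**Asynchronous optimization.** The closest results are Theorem 4.5 of Cederberg et al. (2025) and Theorems 3.2 and 3.4 of Mishchenko et al. (2020). The bound for ABM is the weaker one, which Cederberg et al. attribute to the greater difficulty of its analysis. Like theirs, our upper bounds compare the new error with the largest recent error (Feyzmahdavian et al., 2014). Proving necessity through an adversarial choice of stale data goes back to Chazan & Miranker (1969).

**Bundle methods and cycles.** Classical proximal bundle methods move their center only after a descent test, and they converge for wide ranges of the proximal parameter (Liang & Monteiro, 2021; Díaz & Grimmer, 2023; Lin & Zhang, 2026). ABM has no such test. Our synchronous counterexamples are periodic orbits, a device used for momentum methods by Lessard et al. (2016) and Goujaud et al. (2023). One of them relies on the interpolation theorem of Taylor et al. (2017).

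## 3 ALGORITHM

### 3.1 THE MASTER PROBLEM

Let $\ell_i(x;y)=f_i(y)+\langle\nabla f_i(y),x-y\rangle$. For each worker the server keeps a bundle $B_i$ of at most $m$ earlier iterates. The one whose reply arrived last is the *center* $z_i$. With $\check f_i=\max_{y\in B_i}\ell_i(\cdot\,;y)$, the next iterate is

$$x_{k+1}=\arg\min_x\ \sum_{i=1}^n\Big(\check f_i(x)+\frac{L_i}{2h}\|x-z_i\|^2\Big)+R(x). \tag{2}$$

This is the master problem of Cederberg et al. with $M_i=L_i/h$, solved exactly. The step size is $h/L$.

### 3.2 SCHEDULES

We use three nested classes of schedules. Each starts from $B_i=\{x_0\}$.

- **Synchronous.** Every bundle consists of the last $m$ iterates, and $z_i=x_k$.
- **Handshake.** All workers receive $x_1$, and each always holds one query. In each later iteration some workers report. Their queries enter their bundles, displacing the oldest entry of a full bundle, and these workers receive the new iterate. This is Algorithm 1 of Cederberg et al.
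- **General.** Bundles and centers are arbitrary earlier iterates, as in the partially asynchronous model of Bertsekas & Tsitsiklis (1989). This occurs when workers hold several queries and replies can be reordered or repeated.

### 3.3 MAIN IDEA

The following heuristic explains the value $h=1$. Take $x^\star=0$ and $L_i=1$. Suppose a worker has center $p+\beta e$, where $e$ is a unit vector orthogonal to $p$, and the other workers pull the iterate back to $p$. The squared error falls by $\beta^2$.

If the worker's loss vanishes at $p$ and has unit curvature along $e$, its newest cut equals $-\beta^2/2$ at $p$. An old cut with small slope $-tp$ that passes near the origin is therefore active as long as $t\|p\|^2\lesssim\beta^2/2$. This cut is a valid lower bound, but it pushes $p$ outward to $(1+ht)p$. The squared error rises by up to about $h\beta^2$, for a net change of $(h-1)\beta^2$.

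## 4 CONVERGENCE ANALYSIS

The first two assumptions hold throughout, including in all counterexamples. The third is used only where stated.

**Assumption 4.1.** There is an integer $\tau\ge0$ such that every center in (2) belongs to $\{x_l:\max(k-\tau,0)\le l\le k\}$.

**Assumption 4.2.** The objective $F$ is $\mu$-strongly convex for some $\mu>0$.

**Assumption 4.3.** Each $f_i$ is $qL_i$-strongly convex, where $q=1/\kappa\in(0,1]$.

### 4.1 ANALYSIS FOR HANDSHAKE SCHEDULES

We begin with a baseline. Its case $h\le1$ is due to Cederberg et al., and the step size range for $m=1$ is due to Mishchenko et al.

**Proposition 4.4.** *Suppose that $h\le1$, or that $h\le2$ and either $m=1$ or all losses are quadratic. Then, on every general schedule,*

$$\|x_k-x^\star\|^2\le\big(1+\min(h,2-h)\mu/L\big)^{-k/(\tau+1)}\|x_0-x^\star\|^2 .$$

For $m\ge2$ and $h>1$, not even a uniform bound on the iterates survives.

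**Theorem 4.5.** *Let $m\ge2$, $h>1$ and $C>0$. There is a problem with $R=0$, a starting point $x_0\ne x^\star$ and a handshake schedule such that, for some $k$,*

$$\|x_k-x^\star\|\ge C\|x_0-x^\star\|.$$

By Proposition 4.4, no test on quadratic losses can reveal this effect when $h\le2$.

### 4.2 ANALYSIS FOR GENERAL SCHEDULES

On general schedules the growth can continue forever, even with strongly convex losses. Define

$$h_-=\Big(\sqrt{1+q}-\sqrt{q/2}\Big)^{-2},\qquad h_+=\frac{1+\sqrt{2q-2q^2+q^3}}{1-q+q^2}.$$

Both equal $1+\sqrt{2/\kappa}+O(1/\kappa)$. For $\kappa=100$ they are about $1.146$ and $1.152$.

**Theorem 4.6.** *Consider problems satisfying Assumption 4.3.*

*(a) If $h<h_-$, there is $\gamma=\gamma(h,q)>1$ such that, for every $m$ and every general schedule,*
$$\|x_k-x^\star\|^2\le\gamma^{-k/(\tau+1)}\|x_0-x^\star\|^2 .$$

*(b) If $m\ge2$ and $h>\min(2,h_+)$, there is a problem with $R=0$ and a general schedule on which $\|x_k-x^\star\|\to\infty$ exponentially.*

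To compare rates, let $\rho_m(h,\kappa)$ be the supremum of $\limsup_k\|x_k-x^\star\|^{2(\tau+1)/k}$ over all problems satisfying Assumption 4.3, all starting points, all $\tau$ and all general schedules.

**Theorem 4.7.** *For every $m\ge2$ and $\kappa\ge2$,*

$$\min_{h>0}\rho_m(h,\kappa)=\rho_m(1,\kappa)=\frac{\kappa}{\kappa+1}.$$

*Remark* 4.8. For $m=1$, update (2) is a proximal map applied to an average of gradient steps. With $h=2/(1+q)$, each of these contracts distances by $(\kappa-1)/(\kappa+1)$, which gives the DAve-RPG rate on every general schedule. The gap between the published rates of the two methods therefore cannot be closed by an argument that uses only a delay bound. Moreover, $2/(1+q)>h_+$ for $\kappa\ge7$, so a second cut can make optimally tuned DAve-RPG diverge.

### 4.3 ANALYSIS FOR THE SYNCHRONOUS SCHEDULE

Part (a) below is the usual descent argument, included because other proofs use it.

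**Theorem 4.9.** *Consider the synchronous schedule.*

*(a) If $h<2$, then $x_k\to x^\star$ for every $m$, whatever additional cuts the initial bundles contain.*

*(b) If $m=2$, the losses are quadratic and $h<3$, then $x_k\to x^\star$. For every $h>3$ there is such a problem, with one worker, on which the iterates enter a cycle of length 3.*

*(c) For every $m\ge4$ and $h\ge7$, there is a problem with one worker on which the iterates enter a cycle of length $4m$.*

| Quantity | Schedule | $m=1$ | With memory |
|---|---|---|---|
| Limit on $h$ for uniform stability | handshake | $2$ | $1$ |
| Limit on $h$ for convergence, given $\kappa$ | general | $2$ | $1+\sqrt{2/\kappa}+O(1/\kappa)$ |
| Best rate per $\tau+1$ iterations | general | $\big(\frac{\kappa-1}{\kappa+1}\big)^2$ | $\frac{\kappa}{\kappa+1}$ |
| Limit on $h$, quadratic losses | synchronous | $2$ | $3$ for $m=2$ |
| Limit on $h$, smooth losses | synchronous | $2$ | in $[2,7]$ for $m\ge4$ |

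Table 1: The worst-case effect of storing more than one cut.

## 5 DISCUSSION

A more accurate lower model need not give a more stable asynchronous method. In the worst case, the weights $M_i=L_i$ cannot be reduced by any fixed factor, and on general schedules they give the optimal rate. Our asynchronous examples need many workers, high dimension and long delays, so they do not contradict the good performance seen in experiments.

Several questions remain open. The growth in Theorem 4.5 is arbitrarily large but transient, while the lower bounds in Theorems 4.6 and 4.7 use reordered and repeated replies. We do not know whether a fixed problem can diverge on a handshake schedule when $h_-\le h<2$, or whether Theorem 4.7 holds for handshake schedules. We have also not determined the exact synchronous threshold for general smooth losses, nor treated weights that change during the run.

## A APPENDIX

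We write $x^{(j)}$ for the $j$th coordinate of $x$, and $x=x_+-x_-$ for its decomposition into positive and negative parts.

### A.1 UPPER BOUNDS UNDER DELAYS

Translate so that $x^\star=0$, move the affine part $\ell_i(\cdot\,;0)$ of each loss into $R$, and subtract a constant from $R$. The iteration is unchanged, and now $f_i$ and $R$ are nonnegative and vanish at $0$.

Let $x=x_{k+1}$. Taking the inner product of the optimality condition of (2) with $x$ gives $s_i\in\partial\check f_i(x)$ with

$$\sum_i\Big(\langle s_i,x\rangle+\frac{L_i}{h}\langle x-z_i,x\rangle\Big)+R(x)\le0. \tag{3}$$

Smoothness and convexity give $\ell_i(0;y)\le-\|\nabla f_i(y)\|^2/(2L_i)$ for every $y$. Since $s_i$ is a convex combination of slopes of cuts active at $x$,

$$\ell_i(x;z_i)\le\check f_i(x)\le\langle s_i,x\rangle-\frac{\|s_i\|^2}{2L_i}. \tag{4}$$

In both proofs it suffices to show $\gamma\|x\|^2\le\max_i\|z_i\|^2$ for the appropriate $\gamma\ge1$. Induction then gives $\|x_k\|^2\le\gamma^{-k/(\tau+1)}\|x_0\|^2$.

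*Proof of Proposition 4.4.* Let $\Delta_i=\|x-z_i\|$. By (4) and smoothness,
$$\langle s_i,x\rangle\ge f_i(x)-L_i\Delta_i^2/2.$$
In the two special cases we also have $\langle s_i,x\rangle\ge-L_i\Delta_i^2/4$:

- If $m=1$, cocoercivity gives $\langle s_i,x\rangle\ge\|s_i\|^2/L_i-\|s_i\|\Delta_i$.
- If $f_i=\frac12\|\cdot\|_H^2$, an active point $y$ satisfies $\|x-y\|_H\le\|x-z_i\|_H$, and $\langle Hy,x\rangle\ge-\frac14\|x-y\|_H^2$.

Put $\alpha=\min(1,2/h-1)$. Weighting the two bounds by $\alpha$ and $1-\alpha$ gives $\langle s_i,x\rangle\ge\alpha f_i(x)-L_i\Delta_i^2/(2h)$. Insert this and $2\langle x-z_i,x\rangle=\Delta_i^2+\|x\|^2-\|z_i\|^2$ into (3) to get

$$\alpha F(x)+\frac{L}{2h}\|x\|^2\le\frac L{2h}\max_i\|z_i\|^2 .$$

The claim follows from $F(x)\ge\mu\|x\|^2/2$. $\square$

*Proof of Theorem 4.6(a).* By Proposition 4.4 we may assume $1<h<h_-$. Define

$$Q(\sigma)=q\,\frac{1-\sigma}{1+\sigma}+\Big(\frac1{1+\sigma}+\frac\sigma h\Big)^2,\qquad\gamma=\min_{0\le\sigma\le1}Q(\sigma).$$

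We first check that $\gamma>1$. If $Q(\sigma)\le1$, then $\sigma>0$, and $\sqrt{1-u}\le1-u/2$ gives $\frac1{1+\sigma}+\frac\sigma h\le1-\frac q2\frac{1-\sigma}{1+\sigma}$. This rearranges to

$$\frac1h+\frac\sigma h+\frac q{2\sigma}\le1+\frac q2 .$$

The left side is at least $1/h+\sqrt{2q/h}$. Hence $(h^{-1/2}+\sqrt{q/2})^2\le1+q$, which contradicts $h<h_-$.

Now let $x\ne0$, and choose a worker whose term in (3) is nonpositive. Drop its index and rescale so that $L_i=1$ and $\|x\|=1$. Put

$$Z=\|z\|,\qquad \epsilon=\langle x-z,x\rangle,\qquad t=-\langle s,x\rangle\ge\epsilon/h .$$

Write $f=\frac q2\|\cdot\|^2+(1-q)\varphi$, where $\varphi$ is convex and 1-smooth with minimum $\varphi(0)=0$. Let $g=\nabla\varphi(z)$. From $\varphi(z)\ge\|g\|^2/2$ we obtain

$$2\ell(x;z)\ge q+(1-q)\|x-z+g\|^2-\|x-z\|^2 .$$

By (4), $2\ell(x;z)\le-2t-t^2$. Since $\|x-z\|^2=Z^2-1+2\epsilon$, it follows that

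$$Z^2+2\epsilon\ge q+(1-q)\|x-z+g\|^2+(1+t)^2. \tag{5}$$

If $\epsilon\le0$, then $(1+t)^2\ge1+2\epsilon/h\ge1+2\epsilon$, so $Z^2\ge1+q=Q(0)\ge\gamma$.

If $\epsilon>0$, set $\sigma=\|x-z/2\|-Z/2$ and $W=Z+\sigma$. Since $\|x-z/2\|^2=\epsilon+Z^2/4$, we have $\sigma\in(0,1]$, $\epsilon=\sigma W$ and $Z^2+2\epsilon=W^2+\sigma^2$. Cocoercivity, $\langle g,z\rangle\ge\|g\|^2$, places $z-g$ in the ball with center $z/2$ and radius $Z/2$. Thus $\|x-z+g\|\ge\sigma$, and (5) yields

$$1\ge\frac{q(1-\sigma^2)}{W^2}+\Big(\frac1W+\frac\sigma h\Big)^2\ge\frac{Q(\sigma)}{\max(1,Z)^2}.$$

The last step uses $W\le(1+\sigma)\max(1,Z)$. As $\gamma>1$, we conclude that $Z^2\ge\gamma$. $\square$

### A.2 THE SYNCHRONOUS SCHEDULE

Let $M=L/h$, $F_k=F(x_k)$ and $\Delta_k=\|x_k-x_{k-1}\|$.

*Proof of Theorem 4.9(a).* The model $\check F=\sum_i\check f_i+R$ lies below $F$ and equals $F$ at $x_k$. At $x_{k+1}$ it is at least $F_{k+1}-L\Delta_{k+1}^2/2$ and has the subgradient $M(x_k-x_{k+1})$. The subgradient inequality, evaluated at $x_k$ and at $x^\star$, gives

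$$F_{k+1}\le F_k-(M-L/2)\Delta_{k+1}^2,$$

$$\tfrac\mu2\|x_{k+1}-x^\star\|^2\le M\Delta_{k+1}\|x_{k+1}-x^\star\|+\tfrac L2\Delta_{k+1}^2. \tag{6}$$

For $h<2$ the first inequality forces $\Delta_k\to0$. Then (6), which holds for every $h$, gives $x_k\to x^\star$. $\square$

*Proof of Theorem 4.9(b).* For quadratic losses, $D_i(x,y)=f_i(x)-\ell_i(x;y)$ is symmetric. Let $D=\sum_iD_i$ and fix $k\ge2$.

By optimality, we can replace each $\check f_i$ by a convex combination of its active cuts so that the resulting model $\Phi$, including $R$, has the subgradient $M(x_k-x_{k+1})$ at $x_{k+1}$. Put $E=\Delta_{k+1}^2+\frac12\|x_{k+1}-x_{k-1}\|^2$. Adding the subgradient inequalities at $x_k$ and $x_{k-1}$ gives

$$\Phi(x_k)+\Phi(x_{k-1})\ge2\Phi(x_{k+1})+ME+\tfrac M2(\Delta_{k+1}^2-\Delta_k^2).$$

By symmetry of $D_i$, the left side equals $F_k+F_{k-1}-D(x_k,x_{k-1})$, whatever the convex weights are. Bounding each maximum of two cuts by their average with weights $\frac56$ and $\frac16$ gives

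$$2\Phi(x_{k+1})\ge2F_{k+1}-\tfrac53D(x_{k+1},x_k)-\tfrac13D(x_{k+1},x_{k-1})\ge2F_{k+1}-D(x_{k+1},x_k)-\tfrac L3E .$$

Therefore $V_k=2F_k+F_{k-1}-D(x_k,x_{k-1})+\frac M2\Delta_k^2$ satisfies $V_{k+1}\le V_k-(M-L/3)E$.

For $h<3$ we have $V_k\ge3F(x^\star)$. This follows from $F(x)-F(x^\star)\ge D(x,x^\star)$ together with

$$2D(x_k,x^\star)+D(x_{k-1},x^\star)\ge\tfrac23D(x_k,x_{k-1}),\qquad\tfrac M2\Delta_k^2\ge\tfrac13D(x_k,x_{k-1}).$$

Hence $\Delta_k\to0$, and (6) gives convergence.

For $h>3$, let $a,b,c\in\mathbf R^2$ be unit vectors with $a+b+c=0$. Choose $v\in\mathbf R^2$ and $\xi_0\in\mathbf R$ with $1+\|v\|^2=h/3$ and $\xi_0v=-2a-b$. Let $f(u,\xi)=\frac12\|u+\xi v\|^2$, and let $R$ be the indicator of $\{\xi=0\}$. Then $L=h/3$, so the step size is 3.

Start at $x_0=(3a+b,\xi_0)$. On $\{\xi=0\}$ the cut from $x_0$ coincides with the cut from $a$, so $x_1=b$. The cuts from $a$ and $b$ agree at $c$, and $b-3(\frac23b+\frac13a)=c$, so $x_2=c$. By symmetry the iterates continue $a,b,c,\dots$ $\square$

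*Proof of Theorem 4.9(c).* We use Theorem 4 of Taylor et al. (2017). Given finitely many triples $(y_a,g_a,f_a)$, put $D_{ab}=f_a-f_b-\langle g_b,y_a-y_b\rangle$. The triples are the points, gradients and values of an $L$-smooth, $\nu$-strongly convex function if and only if

$$D_{ab}\ge\frac{\|g_a-g_b\|^2}{2L}+\frac{\nu L}{2(L-\nu)}\Big\|y_a-y_b-\frac{g_a-g_b}L\Big\|^2\quad\text{for all }a,b.$$

In particular, if $2LD_{ab}>\|g_a-g_b\|^2$ for all $a\ne b$, such a function exists for some $\nu>0$.

*The problem.* Extend the standard basis of $\mathbf R^{2m}$ to all integer indices by $e_{k+2m}=-e_k$. Let $\eta=3^{-m}\le1/81$ and

$$p_k=\tfrac12\sum_{j=k-2m+1}^ke_j,\qquad g_k=-e_{k+1}+\tfrac13e_k-\eta e_{k+1-m},\qquad g_*=-\tfrac23e_1 .$$

The $p_k$ form a cycle of $4m$ vertices of the cube $[-\frac12,\frac12]^{2m}$, with $p_{k+1}-p_k=e_{k+1}$. In $\mathbf R^{2m+1}$, let $R$ be the indicator of the cube times $\{0\}$. Prescribe value $0$ and gradient $(g_k,0)$ at $(p_k,0)$. Prescribe value $\frac23$ and gradient $(g_*,\frac13)$ at $x_0=(p_0,3)$.

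Take $L=14/3$. The gap $-\langle g_k,p_{k+t}-p_k\rangle$ equals $1$ for $1\le t\le m$. It equals $1-\eta$ for $m<t<2m$, equals $\frac43-\eta$ for $t=2m$, and is at least $\frac13-\eta$ for $-2m<t<0$. The strict inequalities now follow in three cases.

- For distinct vertices that are not antipodal, $\|g_k-g_l\|^2\le(\sqrt{26}/3+2\eta)^2<2.98<2L\cdot\frac{26}{81}$.
- For antipodal vertices, $\|g_k-g_l\|^2<4.5<2L$, and the gap exceeds 1.
- The cut from $x_0$ equals $-1$ at $p_1,\dots,p_{2m}$ and $-\frac13$ at the other vertices, while the other cuts are nonpositive at $x_0$. So all gaps involving $x_0$ are at least $\frac13$. The squared gradient differences are at most $(\|g_k\|+\frac23)^2+\frac19<3.08<2L/3$.

*The run.* The step size is $h/L\ge\frac32$. Suppose that $x_j=(p_j,0)$ for $1\le j\le k$, where $k\ge0$. Every cut in the bundle equals $-1$ at $(p_{k+1},0)$, so all are active there. Let

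$$w=\sum_{0\le j<\min(k,m)}3^{-j}g_{k-j}+\mathbf 1_{\{k<m\}}\,\tfrac32\,3^{-k}g_* .$$

The weights sum to some $\Lambda\le\frac32$. The sum telescopes, and $-w-e_{k+1}$ is a nonnegative combination of $e_{k+2-2m},\dots,e_k$. Hence $p_k-p_{k+1}-\frac{h}{L\Lambda}w$ lies in the cone generated by $e_{k+2-2m},\dots,e_{k+1}$, which is the normal cone of the cube at $p_{k+1}$. This is the optimality condition for $x_{k+1}=(p_{k+1},0)$. $\square$

### A.3 AMPLIFICATION ON A HANDSHAKE SCHEDULE

*Proof of Theorem 4.5.* Multiplying $h$ and all $L_i$ by the same factor greater than one leaves (2) unchanged and keeps the smoothness constants valid. We may therefore assume $1<h<2$.

*The problem.* Let $d=r_0^2$ for a large integer $r_0$. Set $a_d=1$, $t_d=1/(h-1)$, and

$$t_r=\frac{a_{r+1}}{2r+3},\qquad a_r=a_{r+1}+ht_r,\qquad r=d-1,\dots,r_0 .$$

Then $a_r\le d/r$, so $t_r\le1\le t_d$ for $r<d$. Put $x_0=-t_d\mathbf 1$ and $p_r=a_r(e_1+\dots+e_r)$. Since $\log a_{r_0}=\frac h2\log(d/r_0)+o(1)$,

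$$\frac{\|p_{r_0}\|}{\|x_0\|}=(h-1+o(1))\,d^{(h-1)/4}.$$

Fix $d$ so that this ratio exceeds $C$.

Let $H_t(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le t$, and $tu-t^2/2$ for $u\ge t$. With the convention $x^{(d+1)}=0$, define the convex 1-smooth functions

$$u_r(x)=\tfrac12\big(x^{(r+1)}\big)^2,\qquad v_r(x)=\tfrac12\big(x^{(r+1)}\big)_+^2+\sum_{j\le r}H_{t_r}\big(-x^{(j)}\big).$$

Order the workers as $u_d,v_d,u_{d-1},v_{d-1},\dots,u_{r_0},v_{r_0},\frac12\|x\|^2$. The loss of the $i$th worker is the $i$th of these functions times $L_i=\varepsilon^i$. Then $F$ is strongly convex and $x^\star=0$. Since $u_d=0$, we have $x_1=x_0+O(\varepsilon)$.

*The schedule.* We use stages $r=d,\dots,r_0$. In stage $r$, the workers preceding $v_r$ report together repeatedly while the others are silent. After one joint report they hold the same query. From then on they run the synchronous method, with the models and proximal terms of the silent workers acting as a fixed, strongly convex regularizer.

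By Theorem 4.9(a), the iterates converge to the minimizer $\hat x_r$ of this regularizer plus the losses of the reporting workers. We stop within distance $\varepsilon$ of $\hat x_r$. If $r>r_0$, worker $v_{r-1}$ then reports twice on its own. After the last stage all workers report in every iteration, so the delays are bounded.

*The limit.* It remains to show that $\hat x_r\to p_r$ as $\varepsilon\to0$. In stage $d$ the only reporting loss is zero, and $v_d$ dominates the silent workers. Therefore $\hat x_d\to x_0-h\nabla v_d(x_0)=\mathbf 1=p_d$.

Suppose that $\hat x_{r+1}\to p_{r+1}$. The first report of $v_r$ concerns $x_1$. It changes the master objective, which is $(L_1/h)$-strongly convex, by a function with Lipschitz constant $O(\varepsilon L_1)$ on bounded sets. So the iterate moves by $O(\varepsilon)$, and the second report makes that iterate the center of $v_r$. During stage $r$, the center of $v_r$ thus tends to $p_{r+1}$ and its other bundle points tend to $x_0$. All later workers still have the bundle $\{x_0\}$.

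Divide the objective defining $\hat x_r$ by the weight of $v_r$. The reporting losses are nonnegative and now have weights at least $1/\varepsilon$. The remainder is $(1/h)$-strongly convex and converges locally uniformly to

$$\Phi(x)=\max\Big\{a_{r+1}x^{(r+1)}-\tfrac12a_{r+1}^2,\ -t_r\sum_{j\le r}x^{(j)}-\tfrac12rt_r^2\Big\}+\frac1{2h}\|x-p_{r+1}\|^2 .$$

The common zero set of the reporting losses is $K=\{x\ge0:x^{(j)}=0\text{ for }j>r\}$. Comparing objective values with the minimizer of $\Phi$ on $K$ shows that $\hat x_r$ is bounded, and that each of its cluster points lies in $K$ and minimizes $\Phi$ there.

If only the second cut is kept, the minimizer on $K$ is $p_r$. That cut is the larger one at $p_r$, because

$$rt_r(2a_r+t_r)=r(4r+7+2h)\,t_r^2<(2r+3)^2t_r^2=a_{r+1}^2 .$$

So $p_r$ also minimizes $\Phi$ on $K$, which completes the induction. For small $\varepsilon$, the last iterate of stage $r_0$ has norm at least $C\|x_0\|$. $\square$

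### A.4 LOWER BOUNDS ON GENERAL SCHEDULES

The plan is to find a finite set of iterates from which the method can generate a scaled copy of the same set. Assume $q<1$ and $hq<1$. On $\mathbf R^d$ define

$$\Psi(x)=\tfrac q2\|x_+\|^2+\tfrac12\|x_-\|^2,\qquad\phi_j(x)=\Psi(x)+\tfrac{1-q}2\big(x^{(j)}\big)_+^2,\quad j=1,\dots,d .$$

Each $\phi_j$ is 1-smooth, $q$-strongly convex, minimized at $0$, and positively homogeneous of degree two. Its cuts are therefore $\ell_j(x;y)=\langle\nabla\phi_j(y),x\rangle-\phi_j(y)$.

We say that a set $U$ *produces* $x$ if there are finitely supported random pairs $(Y_j,Z_j)\in U^2$ such that

$$\ell_j(x;Y_j)\ge\ell_j(x;Z_j)\ \text{ surely for every }j,\qquad x=\frac1d\sum_{j=1}^d\mathbf E\big[Z_j-h\nabla\phi_j(Y_j)\big]. \tag{7}$$

This relation is invariant under positive scaling. The probabilities will become worker weights in Lemma A.3. For $t\ge0$, set

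$$b(t)=1-h^2t^2+\frac{2t+t^2}{q},\qquad A=1+(1-q)h^2,$$

$$c(t)=(1-ht)^2+qb(t)=1+q-2(h-1)t+At^2 .$$

**Lemma A.1.** *Suppose that $0\le ht\le1$, $\theta>0$, $\theta^2t^2<q$ and $\theta^2c(t)<1$. For all large $d$, there is a finite nonempty set $G\subset\mathbf R^d\setminus\{0\}$ that produces every point of $\theta G$.*

*Proof.* Choose $\beta>0$ with $\beta^2>\theta^2b(t)$ and $\theta^2(1-ht)^2+q\beta^2<1$. Let $S=\{\Psi\le\frac12\}$. For $x\in\theta S$ define

$$y(x)=-tx_++\frac tqx_-,\qquad z_j(x)=(1-ht)x+\beta e_j .$$

Then $\nabla\Psi(y(x))=-tx$ and $\Psi(y(x))=t^2\Psi(x)/q<\frac12$. If $x^{(j)}=0$, we also have

$$\Psi(z_j(x))=(1-ht)^2\Psi(x)+\tfrac q2\beta^2<\tfrac12,$$

$$\ell_j(x;y(x))=-t\|x\|^2-\frac{t^2}q\Psi(x),\qquad\ell_j(x;z_j(x))=(1-h^2t^2)\Psi(x)-\tfrac12\beta^2 .$$

Using $\|x\|^2\le2\Psi(x)/q$, we get $\ell_j(x;y(x))-\ell_j(x;z_j(x))\ge\beta^2/2-b(t)\Psi(x)>0$.

These three strict inequalities have margins independent of $d$, $j$ and $x$. All points involved lie in a ball of radius independent of $d$, on which $\Psi$, $\ell_j$, $y$ and $z_j$ have Lipschitz constants independent of $d$. Below, $o(1)$ refers to Euclidean norms as $d\to\infty$, uniformly in $x$ and $j$.

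Let $G$ be the intersection of $S$ with the grid $d^{-1}(\mathbf Z+\frac12)^d$, whose cells have diameter $d^{-1/2}$. Fix $x\in\theta G$, and call $j$ *small* if $|x^{(j)}|\le d^{-1/4}$. All but $O(\sqrt d)$ indices are small. Let $\tilde y$ be a grid point nearest to $y(x)$; it lies in $G$ for large $d$.

Set $Y_j=\tilde y$ for all $j$. If $j$ is not small, set $Z_j=\tilde y$. If $j$ is small, let $Z_j$ have mean $z_j(x)+v$ and be supported on the vertices of a grid cell containing that point. The vector $v$ is common to all small $j$.

We have $\frac1d\sum_j\nabla\phi_j(\tilde y)=\nabla\Psi(\tilde y)+\frac{1-q}d\tilde y_+=-tx+o(1)$. The terms $\beta e_j$ contribute a vector of norm at most $\beta/\sqrt d$ to the average in (7). For $v=0$, that average is therefore $(1-ht)x+htx+o(1)$. Since $v$ enters with a scalar coefficient $1-o(1)$, some $v=o(1)$ makes it exactly $x$.

For small $j$, let $x'\in\theta S$ be $x$ with its $j$th coordinate set to zero. Then $x$, $Y_j$ and every value of $Z_j$ are within $o(1)$ of $x'$, $y(x')$ and $z_j(x')$, respectively. For large $d$, the uniform margins give $Z_j\in G$ and the inequality in (7). For the other indices that inequality is trivial. $\square$

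The next lemma shows that a copy of $G$ can be reached from a single starting point.

**Lemma A.2.** *For all large $d$, the set $\mathcal A$ of points obtained from $\mathbf 1$ by finitely many productions contains a neighborhood of $0$.*

*Proof.* Put $\bar q=q+(1-q)/d$ and $\omega=1-h\bar q$, which lies in $(0,1)$ for large $d$. For $z\ge0$ we have $\frac1d\sum_j\nabla\phi_j(z)=\bar qz$.

Productions with $Y_j=Z_j$ require no inequality and depend continuously on their data. They therefore preserve the closure $\bar{\mathcal A}$. Using the same $z\ge0$ for every $j$ produces $\omega z$, so $0\in\bar{\mathcal A}$. Mixing $z$ with $0$ produces $\lambda z$ for every $\lambda\in[0,\omega]$.

Now use $0$ for index $j$ and $z\ge0$ for all other indices. This multiplies $z^{(j)}$ by $\omega-(1-h)/d$. It multiplies the other coordinates by $\omega-(1-hq)/d$, which is smaller, and positive for large $d$. Repeating this from $\mathbf 1$ gives points whose directions tend to $e_j$. Consequently, for a suitable $\lambda>0$, the set $\lambda^{-1}\mathcal A$ approximates to any prescribed accuracy all of $e_1,\dots,e_d$ and all points of

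$$V=\big\{0,\ \tfrac12e_1,\dots,\tfrac12e_d,\ \mathbf 1/(2\sqrt d)\big\}.$$

Take $Z_j=e_j$, and give all $Y_j$ a common distribution on $V$. Then $\ell_j(0;Y_j)\ge-\frac18>-\frac12=\ell_j(0;Z_j)$. As the distribution varies, the average in (7) fills the polytope $\mathbf 1/d-h\bar q\operatorname{conv}V$. This polytope contains $0$ in its interior once $h\bar q\sqrt d>2$.

Both properties survive small perturbations of the points, and the strict inequality also holds for $x$ near $0$. Hence $\lambda^{-1}\mathcal A$ produces a ball around $0$, and scaling by $\lambda$ proves the claim. $\square$

**Lemma A.3.** *Under the hypotheses of Lemma A.1 and for $m\ge2$, there is a problem with $R=0$ and $x^\star=0$ that satisfies Assumption 4.3, together with integers $N_0$ and $N$, such that the following holds. For every integer $P\ge1$, some general schedule with $\tau+1=N_0+(P+1)N$ gives $\lim_k\|x_k\|^{1/k}=\theta^{1/(PN)}$.*

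*Proof.* Take $d$ large and $G$ from Lemma A.1, and let $N=|G|$. By Lemma A.2, for some $\lambda>0$ a sequence of $N_0$ productions leads from $x_0=\mathbf 1$ to all points of $\lambda G$. Fix also one production of each point of $\theta G$ from $G$.

These productions involve finitely many random pairs. Realize each pair as a step function on $[0,1]$, and choose one finite partition into intervals $I$ on which all of them are constant. For each $j$ and $I$, create a worker with smoothness constant $|I|/d$ and loss $(|I|/d)\phi_j$.

To execute a production, give worker $(j,I)$ the bundle $\{Y_j(I),Z_j(I)\}$ with center $Z_j(I)$. By (7), the cut from $Y_j(I)$ is active at $x$, and $x$ satisfies the optimality condition of (2).

After the $N_0$ initial iterations, let block $l=0,1,2,\dots$ consist of $N$ iterations listing the points of $\lambda\theta^{\lfloor l/P\rfloor}G$. The first $P$ blocks repeat initial productions. For $l\ge P$, block $l$ is produced from block $l-P$ by scaling. The delay bound holds by construction, and the limit follows because $G$ is finite and excludes $0$. $\square$

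*Proof of Theorem 4.6(b).* If $h>2$, use one worker with $f(x)=x^2/2$ and the bundle $\{x_k\}$. Then $x_{k+1}=(1-h)x_k$.

Otherwise $h_+<h\le2$. The number $h_+>1$ is the larger root of the convex quadratic $h\mapsto(h-1)^2-q(1+(1-q)h^2)$, so $h-1>\sqrt{qA}$. The quadratic is also positive at $2$, where it equals $(1-q)(1-4q)$. Thus $q<\frac14$ and $hq<1$.

Take $t=\sqrt{q/A}$. Then $t^2<q$, $ht\le1$ and

$$c(t)=1+2t\big(\sqrt{qA}-(h-1)\big)<1 .$$

Lemma A.3 therefore applies with some $\theta>1$. $\square$

*Proof of Theorem 4.7.* Proposition 4.4 with $\mu=qL$ gives $\rho_m(1,\kappa)\le1/(1+q)$. For $h\ge2$, the scalar example above gives $\rho_m(h,\kappa)\ge1$.

For $h<2$ we have $hq<1$, because $\kappa\ge2$. Apply Lemma A.3 with $t=0$ and any $\theta>0$ satisfying $\theta^2<1/c(0)=1/(1+q)$. This gives

$$\rho_m(h,\kappa)\ge\theta^{2(N_0+(P+1)N)/(PN)}.$$

Letting $P\to\infty$ and then $\theta^2\uparrow1/(1+q)$ shows that $\rho_m(h,\kappa)\ge\kappa/(\kappa+1)$. $\square$
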